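# The Lopsidedness Theorem for the Cartesian Gaussian Additive Noise Model: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the likelihood of the Cartesian Linear Gaussian Additive Noise Model is well behaved given a single tensor of data. The Lopsidedness Theorem of Andrew, Westhead and Cutillo asserts strong convexity under a parameter-counting condition. That statement is false, so we prove its exact replacement. For data with a density, an estimate exists almost surely if and only if no axis is longer than the product of the others. The objective is then also strongly convex, except for square matrices. The proof removes one slice at a time until a $2\times2\times2$ tensor remains. We also give a short proof of their recovery inequality, with a corrected and optimal exponent in the failure probability.

## 1 Introduction

In many datasets, both the rows and the columns carry causal structure: genes regulate other genes, while cells signal to other cells. Andrew, Westhead and Cutillo [2] introduced the Cartesian Linear Gaussian Additive Noise Model ($\boxplus$-LGAM) to learn one directed acyclic graph (DAG) for each axis of such a dataset. Given a tensor $\mathcal X$ of size $d_1\times\cdots\times d_K$, with $\mathbf x=\operatorname{vec}[\mathcal X]$ and $\mathbf S=\mathbf x\mathbf x^T$, their estimator minimizes

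$$
f(\mathbf L)=\operatorname{tr}[\mathbf L\mathbf L^T\mathbf S]-\log\det[\mathbf L\mathbf L^T]
=\|\mathbf L^T\mathbf x\|_2^2-2\sum_i\log \mathbf L_{ii} \tag{1}
$$

over lower triangular Kronecker sums $\mathbf L$ with positive diagonal.

With only one observation, this problem need not have a solution. The Lopsidedness Theorem [2, Theorem 1] states that, for nonzero data with positive definite covariance, $f$ is almost surely strongly convex whenever

$$
\prod_\ell d_\ell+K\ \ge\ 1+\sum_\ell\frac{d_\ell^2-d_\ell}{2}. \tag{2}
$$

**This statement is false, so it cannot be proved as printed.** A $2\times3$ matrix of independent standard Gaussians satisfies (2). However, its first column is almost surely a combination of the other two. The model can fit that column without noise, which sends $f$ to $-\infty$.

### 1.1 Our contributions

We determine every shape for which the conclusion of the Lopsidedness Theorem holds (Theorem 1). Our proof consists of a Hessian computation, a lemma about deleting a slice, and one explicit tensor (Section 4.1). Proofs are omitted from [2], and we know of none published elsewhere to compare ours with. We use no result from that paper.

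We also prove the error bound of [2, Theorem 2], with slightly better constants (Theorem 2). Its failure probability needs a correction as well. Section 5 shows that the changes to both theorems are necessary.

### 1.2 Notation

We mostly follow [2]. Let $d_\forall=\prod_\ell d_\ell$ and $d_{\setminus\ell}=d_\forall/d_\ell$. For a longest axis we write $d_{\max}$ and $d_{\setminus\max}$. A shape is *balanced* if $d_{\max}\le d_{\setminus\max}$, and *lopsided* otherwise. The $j$th *slice* along axis $k$ consists of the $d_{\setminus k}$ entries whose $k$th index is $j$.

The vector space $\mathbb L^\oplus$ consists of the Kronecker sums $\mathbf H=\bigoplus_\ell\mathbf H_\ell=\sum_\ell\mathbf I\otimes\mathbf H_\ell\otimes\mathbf I$ of lower triangular $d_\ell\times d_\ell$ factors. Explicitly,

$$
(\mathbf H^T\mathbf x)_{i_1\dots i_K}=\sum_\ell\ \sum_{j\ge i_\ell}(\mathbf H_\ell)_{j i_\ell}\,\mathcal X_{i_1\dots i_{\ell-1}\,j\,i_{\ell+1}\dots i_K}. \tag{3}
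$$

The domain of $f$ is the open cone $\mathbb L^\oplus_{++}$ of such sums with positive diagonal. Axes of length one affect neither this cone nor $f$, and may be discarded.

A Kronecker sum is zero exactly when its factors are $c_\ell\mathbf I$ with $\sum_\ell c_\ell=0$. Indeed, each off-diagonal entry of a factor is an entry of the sum, and varying one index in $\sum_\ell(\mathbf H_\ell)_{i_\ell i_\ell}=0$ shows that each factor has constant diagonal.

Given a Euclidean norm on $\mathbb L^\oplus$, we say that $f$ is *$\mu$-strongly convex* if $\nabla^2f(\mathbf L)[\mathbf H,\mathbf H]\ge\mu\|\mathbf H\|^2$ for all $\mathbf L$ and $\mathbf H$. It is *strongly convex* if this holds for some $\mu>0$, a property that does not depend on the norm.

## 2 Background

### 2.1 Existence in Kronecker-structured models

Améndola et al. [1] related the existence and uniqueness of maximum likelihood estimates to stability under group actions. Derksen, Makam and Walter [3] used this connection, together with castling transforms and results on generic stabilizers, to settle both questions for Kronecker *product* covariances. Lopsided shapes give an unbounded single-sample likelihood in their model too. Our notion of rigidity (Definition 1) is a stabilizer condition in the same spirit, but triangularity lets us check it by hand.

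### 2.2 Existence in DAG models

An ordinary Gaussian DAG model is fitted by regressing each variable on its parents, and its likelihood is unbounded when some regression fits exactly; see Drton et al. [4]. Our argument for lopsided data is this classical observation applied to slices.

Makam, Reichenbach and Seigal [5] give linear independence criteria for DAG models with tied parameters. They require tied edges to point to variables with tied variances, which the parameterization in (1) does not impose.

## 3 The corrected theorem

For a Gaussian distribution, including every $\boxplus$-LGAM, positive definite covariance is equivalent to having a density. For other distributions, positive definite covariance is not enough (Section 5.1), so we assume a density.

**Theorem 1 (Exact Lopsidedness Theorem)** *Suppose $\mathcal X$ has a density and every $d_\ell\ge2$. The following hold almost surely.*

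*(a) If the shape is balanced and $K\ge3$, then $f$ is strongly convex and has a unique minimizer.*

*(b) If the shape is balanced and $K=2$, so that $d_1=d_2$, then $f$ has a unique minimizer but is not strongly convex.*

*(c) If the shape is lopsided, then $f$ is unbounded below, and in particular is not strongly convex.*

These cases cover all shapes, so they also settle the two corollaries stated in [2].

**Corollary 1** *For a $d_1\times d_2$ matrix with a density, (1) almost surely has a minimizer if and only if $d_1=d_2$.*

**Corollary 2** *For a tensor with a density and $K\ge2$, the condition $d_{\setminus\max}\ge\frac K2d_{\max}$ of [2] is sufficient for almost-sure existence. Replacing $\frac K2$ by $1$ makes it necessary and sufficient.*

## 4 Theory

### 4.1 Existence and strong convexity

We use two standard facts. First, a nonzero polynomial vanishes only on a set of Lebesgue measure zero. In particular, all minors of a random matrix with a density are almost surely nonzero. Second, by Gaussian elimination, a square matrix with nonzero trailing principal minors is the product of an invertible upper triangular matrix and an invertible lower triangular matrix, in that order.

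**Definition 1 (Rigidity)** *The tensor $\mathcal X$ is rigid if the only $\mathbf H\in\mathbb L^\oplus$ with $\mathbf H^T\mathbf x=\mathbf 0$ is $\mathbf H=\mathbf 0$.*

**Lemma 1** *(i) The best strong convexity constant of $f$ is $\min_{\|\mathbf H\|=1}2\|\mathbf H^T\mathbf x\|_2^2$. Thus $f$ is strongly convex if and only if $\mathcal X$ is rigid.*

*(ii) If no nonzero $\mathbf H\in\mathbb L^\oplus$ with nonnegative diagonal has $\mathbf H^T\mathbf x=\mathbf 0$, then $f$ has a unique minimizer.*

*Proof.* Differentiating (1) twice gives

$$
\nabla^2f(\mathbf L)[\mathbf H,\mathbf H]=2\|\mathbf H^T\mathbf x\|_2^2+2\sum_i(\mathbf H_{ii}/\mathbf L_{ii})^2 .
$$

The last sum is nonnegative, and tends to zero at $\mathbf L=t\mathbf I$ as $t\to\infty$. This proves (i).

Under the hypothesis of (ii), the Hessian is positive definite, so there is at most one minimizer. Compactness of the unit sphere gives $\|\mathbf L^T\mathbf x\|_2^2\ge c\|\mathbf L\|_F^2$ on the closure of $\mathbb L^\oplus_{++}$, for some $c>0$. Hence

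$$
f(\mathbf L)\ge c\|\mathbf L\|_F^2-2\sum_i\log\mathbf L_{ii}.
$$

The right side tends to infinity when $\mathbf L$ becomes large or a diagonal entry tends to zero. The sublevel sets of $f$ are therefore compact, and a minimizer exists. ∎

The main step is that adding an independent slice preserves rigidity.

**Lemma 2 (Slice lemma)** *Let $\mathcal X'$ be obtained by deleting the first slice of $\mathcal X$ along an axis $k$ with $d_k\ge2$. If $\mathcal X'$ is rigid and the slices of $\mathcal X$ along that axis are linearly independent, then $\mathcal X$ is rigid.*

*Proof.* Suppose $\mathbf H^T\mathbf x=\mathbf 0$. Form the Kronecker sum $\mathbf H'$ by deleting the first row and column of $\mathbf H_k$ and keeping the other factors. By (3), the equations with $i_k\ge2$ say exactly that $\mathbf H'^T\operatorname{vec}[\mathcal X']=\mathbf 0$. So $\mathbf H'=\mathbf 0$, and its factors are $c_\ell\mathbf I$ with $\sum_\ell c_\ell=0$.

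Subtract $c_\ell\mathbf I$ from each $\mathbf H_\ell$, which leaves $\mathbf H$ unchanged. Now all entries of all factors vanish, except possibly in the first column of $\mathbf H_k$. The equations with $i_k=1$ become $\sum_j(\mathbf H_k)_{j1}\mathcal X_j=0$, where the $\mathcal X_j$ are the slices. By independence, this column vanishes too. ∎

**Lemma 3** *Almost every $2\times2\times2$ tensor is rigid.*

*Proof.* Rigidity means that the map $\mathbf H\mapsto\mathbf H^T\mathbf x$ has full column rank. Its minors are polynomials in $\mathbf x$, so one rigid example suffices.

Label each entry by the set $T\subseteq\{1,2,3\}$ of axes on which its index is $1$. Every $\mathbf H\in\mathbb L^\oplus$ can be written as $c\mathbf I+\bigoplus_\ell\left(\begin{smallmatrix}a_\ell&0\\ b_\ell&0\end{smallmatrix}\right)$, and (3) becomes

$$
(\mathbf H^T\mathbf x)_T=c\,x_T+\sum_{\ell\in T}\left(a_\ell\, x_T+b_\ell\, x_{T\setminus\{\ell\}}\right).
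$$

Take $x_T=1$ when $|T|$ is even and $x_T=0$ otherwise, and suppose $\mathbf H^T\mathbf x=\mathbf 0$. The empty set gives $c=0$. The singletons give $b_1=b_2=b_3=0$. The pairs give $a_1+a_2=a_1+a_3=a_2+a_3=0$, so $a_1=a_2=a_3=0$. ∎

*Proof of Theorem 1(a).* By Lemma 1, it suffices to show that $\mathcal X$ is almost surely rigid. We induct on $d_\forall$, starting from Lemma 3. For any other shape, delete the first slice along a longest axis, of length $n$. The remaining tensor $\mathcal X'$ has a density, and its shape again falls under (a):

- If $n=2$, all axes have length two and $K\ge4$. We are left with $K-1\ge3$ axes of length two.
- If $n\ge3$ and the shortened axis is still a longest one, the shape clearly remains balanced.
- Otherwise, $n\ge3$ and another axis has length $n$. The product of the other lengths is at least $2(n-1)\ge n$, because $K\ge3$.

So $\mathcal X'$ is almost surely rigid. The $n$ slices of $\mathcal X$ lie in a space of dimension $d_{\setminus\max}\ge n$, so they are almost surely independent. Lemma 2 completes the induction. ∎

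*Proof of Theorem 1(b).* Almost surely, the data matrix factors as $\mathbf X=\mathbf U\mathbf V$, with $\mathbf U$ upper triangular, $\mathbf V$ lower triangular, and both invertible. The equation $\mathbf H^T\mathbf x=\mathbf 0$ reads $\mathbf H_1^T\mathbf X+\mathbf X\mathbf H_2=\mathbf 0$, or

$$
\mathbf U^{-1}\mathbf H_1^T\mathbf U=-\mathbf V\mathbf H_2\mathbf V^{-1}.
$$

The left side is upper triangular and the right side is lower triangular, so both equal a diagonal matrix $\mathbf D$. Conversely, every diagonal $\mathbf D$ gives a solution. The diagonal entries of the resulting $\mathbf H$ are the differences $\mathbf D_{ii}-\mathbf D_{jj}$, over all $i,j$.

A nonscalar $\mathbf D$ shows that $\mathbf X$ is not rigid. If all the differences are nonnegative, however, then $\mathbf D$ is scalar and $\mathbf H=\mathbf 0$. Both claims now follow from Lemma 1. ∎

*Proof of Theorem 1(c).* Let $k$ be the longest axis. Since $d_k-1\ge d_{\setminus k}$, the slices $\mathcal X_2,\dots,\mathcal X_{d_k}$ almost surely span the space of slices. There is then a relation $\sum_jh_j\mathcal X_j=0$ with $h_1=1$. Put $(h_j)$ in the first column of $\mathbf H_k$, and set all other entries of all factors to zero. Then $\mathbf H^T\mathbf x=\mathbf 0$, so

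$$
f(\mathbf I+t\mathbf H)=f(\mathbf I)-2d_{\setminus k}\log(1+t)\longrightarrow-\infty\qquad(t\to\infty).\qquad∎
$$

### 4.2 Recovery

The recovery bound in [2] uses a norm $\|\cdot\|_{F,\oplus}$ that is not defined there. We take the norm supplied by its Frobenius penalty. Among the decompositions $\mathbf L=\bigoplus_\ell d_{\setminus\ell}^{-1/2}\mathbf L^{(\ell)}$, that penalty selects the one minimizing $\sum_\ell\|\mathbf L^{(\ell)}\|_F^2$. From now on, "the factors" means these $\mathbf L^{(\ell)}$. They depend linearly on $\mathbf L$, so

$$
\|\mathbf L\|^2=\|\mathbf L\|_{F,\oplus}^2=\sum_\ell\|\mathbf L^{(\ell)}\|_F^2
$$

defines a Euclidean norm. Inner products and gradients refer to this norm.

Let $P(\mathbf L)$ be the sum of the absolute off-diagonal entries of the factors, and let $\bar f=\mathbb E f$. The estimator, oracle and regularized oracle are

$$
\hat{\mathbf L}=\operatorname{argmin}\left(f+\rho\|\cdot\|^2+\lambda P\right),\qquad
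\mathbf L^*=\operatorname{argmin}\bar f,\qquad
\mathbf L^*_\rho=\operatorname{argmin}\left(\bar f+\rho\|\cdot\|^2\right).
$$

Each objective blows up at the boundary of the cone, and so has a unique minimizer whenever it is strongly convex. As in [2], we suppose that $\mathbf L^*$ exists, which is automatic for positive definite covariance. We take $\mathbf L_0^*=\mathbf L^*$.

**Definition 2** *The data is $\alpha$-sub-exponential if there is a $\kappa>0$ such that each entry $x$ satisfies $\mathbb P(|x-\mathbb Ex|\ge t)\le2e^{-t^\alpha/\kappa}$ for all $t>0$.*

**Theorem 2** *Let the data be $\alpha$-sub-exponential with $\alpha\in(0,2]$, and let $\lambda,\rho\ge0$. Suppose the factors of $\mathbf L^*_\rho$ have $s$ nonzero entries in total and largest Frobenius norm $R_F$. With probability at least $1-Ce^{-c\lambda^{\alpha/2}}$, the following holds. Whenever $f$ is $\mu$-strongly convex with $\mu\ge0$ and $\mu+\rho>0$,*

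$$
\|\hat{\mathbf L}-\mathbf L^*\|\le\frac{2\sqrt K\rho R_F+3\lambda\sqrt s}{\mu+\rho}.
$$

*In particular, for $\mu>0$ we obtain the inequality of [2]:*

$$
\|\hat{\mathbf L}-\mathbf L^*\|\le\frac{2K\rho}{\mu}R_F+\frac{3\lambda\sqrt s}{\mu+\rho}. \tag{4}
$$

*The constants $C,c>0$ depend on the shape, the distribution and $\rho$, but not on $\lambda$.*

No density is needed here, and $\mu=0$ is allowed when $\rho>0$. The proof is the usual argument for Lasso-type estimators; see Negahban et al. [6].

*Proof.* The logarithms cancel in $f-\bar f$, so $W=\nabla f-\nabla\bar f$ is a linear map on $\mathbb L^\oplus$. It depends linearly on $\mathbf S-\mathbb E\mathbf S$, so its operator norm is $O(1+\|\mathbf x\|_2^2)$. Put

$$
\boldsymbol\Delta=\hat{\mathbf L}-\mathbf L^*_\rho,\qquad \mathbf B=\mathbf L^*-\mathbf L^*_\rho,\qquad \mathbf G=W(\mathbf L^*_\rho).
$$

Stationarity of the two oracles gives $\nabla f(\mathbf L^*)=W(\mathbf L^*)$ and $\nabla f(\mathbf L^*_\rho)=\mathbf G-2\rho\mathbf L^*_\rho$.

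Let $N$ be the set of off-diagonal positions at which the factors of $\mathbf L_\rho^*$ vanish. A subscript $N$ or $N^c$ restricts the factors to those positions or to all the others. Consider the event

$$
\|\mathbf G_N\|_\infty\le\lambda,\qquad \|\mathbf G_{N^c}\|_2\le\lambda\sqrt s,\qquad \|W(\mathbf B)\|+\rho\|\mathbf B\|\le\lambda\sqrt s. \tag{5}
$$

Since $s\ge1$, this event holds whenever $\lambda\ge C_0(1+\|\mathbf x\|_2^2)$, for a constant $C_0$ independent of $\lambda$. A union bound over the entries of $\mathbf x$ shows that it fails with probability at most $Ce^{-c\lambda^{\alpha/2}}$. Assume (5) from now on.

The function $f+\rho\|\cdot\|^2$ is $(\mu+2\rho)$-strongly convex and has gradient $\mathbf G$ at $\mathbf L^*_\rho$. Together with first-order optimality of $\hat{\mathbf L}$, this gives

$$
\begin{aligned}
(\mu+2\rho)\|\boldsymbol\Delta\|^2
&\le-\langle\mathbf G,\boldsymbol\Delta\rangle+\lambda\left(P(\mathbf L^*_\rho)-P(\hat{\mathbf L})\right)\\
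&\le\lambda\left(\sqrt s\|\boldsymbol\Delta\|+\|\boldsymbol\Delta_N\|_1\right)+\lambda\left(\sqrt s\|\boldsymbol\Delta\|-\|\boldsymbol\Delta_N\|_1\right).
\end{aligned}
$$

The second line uses (5) and the fact that at most $s$ off-diagonal positions lie outside $N$. Hence $(\mu+\rho)\|\boldsymbol\Delta\|\le2\lambda\sqrt s$.

Strong convexity of $f$ also gives

$$
\mu\|\mathbf B\|\le\|\nabla f(\mathbf L^*)-\nabla f(\mathbf L^*_\rho)\|=\|W(\mathbf B)+2\rho\mathbf L^*_\rho\|\le\|W(\mathbf B)\|+2\sqrt K\rho R_F .
$$

By (5), $(\mu+\rho)\|\mathbf B\|\le\lambda\sqrt s+2\sqrt K\rho R_F$. Adding the bounds on $\boldsymbol\Delta$ and $\mathbf B$ finishes the proof. ∎

## 5 Results on sharpness

### 5.1 The hypotheses of Theorem 1

Table 1 lists small counterexamples to the original statement.

| Shape | Condition (2) | Behavior of $f$ for standard Gaussian data |
|---|---|---|
| $2\times2$ | $6\ge3$ | unique minimizer, not strongly convex |
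| $2\times3$ | $8\ge5$ | unbounded below |
| $2\times4$ | $10\ge8$ | unbounded below |
| $2\times2\times5$ | $23\ge13$ | unbounded below |

Table 1: Shapes that satisfy (2), but for which strong convexity almost surely fails by Theorem 1.

Reading strong convexity locally does not rescue the statement. In any $2\times4$ matrix, the last three columns are dependent. The construction in the proof of Theorem 1(c), now with $h_1=0$, gives a nonzero $\mathbf H$ with zero diagonal and $\mathbf H^T\mathbf x=\mathbf 0$. Then $f$ is constant along a line through every point.

Nor is it enough to include all the diagonal parameters in the count. The shape $2\times2\times5$ has $20$ entries and only $\dim\mathbb L^\oplus=3+3+15-2=19$ parameters.

Finally, positive definite covariance cannot replace the density assumption for any shape in Theorem 1. A tensor of independent uniform signs is nonzero and has identity covariance. With positive probability, its first two slices along an axis coincide. The proof of Theorem 1(c) then applies with $(h_j)=(1,-1,0,\dots,0)$.

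### 5.2 The probability in Theorem 2

In [2], inequality (4) is stated with failure probability $O(2^{-\lambda^{2/\alpha}})$. For $\alpha<2$ this is too small, and our exponent $\alpha/2$ is the best possible.

**Proposition 1** *Fix $\alpha\in(0,2]$, $\rho\ge0$, and a shape as in Theorem 1(a). Let $\mu$ be the best strong convexity constant of $f$. There are an $\alpha$-sub-exponential distribution with a density and constants $p,C'>0$ such that (4) fails with probability at least $pe^{-C'\lambda^{\alpha/2}}$ for every $\lambda\ge1$.*

*Proof.* Let $\mathbf x=r\mathbf u$, where $\mathbf u$ is uniform on the unit sphere and $r$ is independent of it, with $\mathbb P(r>t)=e^{-t^\alpha}$. This distribution is centered, $\alpha$-sub-exponential, and has a density. By Lemma 1(i) and Theorem 1(a), $\mu=r^2m(\mathbf u)$, where $m(\mathbf u)>0$ almost surely. Choose $m_0>0$ with $p=\mathbb P(m(\mathbf u)\ge m_0)>0$.

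Differentiating the penalized objective along $t\hat{\mathbf L}$ at $t=1$ gives

$$
2\|\hat{\mathbf L}^T\mathbf x\|_2^2+2\rho\|\hat{\mathbf L}\|^2+\lambda P(\hat{\mathbf L})=2d_\forall ,
$$

so $\mu\|\hat{\mathbf L}\|^2\le2d_\forall$. If $\mu\ge M\lambda$ and $\lambda\ge1$, the left side of (4) is therefore at least $\|\mathbf L^*\|-\sqrt{2d_\forall/M}$. The right side is at most $(2K\rho R_F+3\sqrt s)/M$. For a large enough constant $M$, inequality (4) thus fails whenever $\mu\ge M\lambda$. This event has probability at least $pe^{-(M\lambda/m_0)^{\alpha/2}}$. ∎

Even for $\alpha=2$, the constant $c$ must depend on the distribution. When $\rho=0$, multiplying both $\mathbf x$ and $\lambda$ by $\sigma>0$ divides both sides of (4) by $\sigma$, and so leaves the failure probability unchanged.

Reading $\mu$ as the deterministic strong convexity constant of $\bar f$ does not help either. In the example above with $\rho=0$, comparing $\hat{\mathbf L}$ with $\mathbf I/r$ gives

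$$
-2d_\forall\log\|\hat{\mathbf L}\|_F\le1+2d_\forall\log r .
$$

Thus $\|\hat{\mathbf L}\|$ is at least a constant multiple of $1/r$. Inequality (4) would then fail whenever $r\lambda$ is below a small constant, which has probability of order $\lambda^{-\alpha}$ as $\lambda\to\infty$.

## 6 Discussion

For data with a density, existence of the $\boxplus$-LGAM estimate is decided by one comparison: no axis may have more slices than a slice has entries. The proof is short because a triangular model restricts to a smaller model of the same kind when its first slice is deleted.

Square matrices are the one case in which existence and strong convexity differ. Even there, the proof of Lemma 1 gives compact sublevel sets and a positive definite Hessian, so $f$ is strongly convex on each sublevel set. Non-square matrices always need regularization. This supports the use of the Frobenius penalty proposed in [2], under which Theorem 2 applies to every shape.

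We have not optimized how the constants $C$ and $c$ depend on the dimensions. Under stronger assumptions on the dependence between entries, this could be approached by estimating the probability of (5) directly.
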